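# OPTIMAL RECOVERY OF BOUNDED SCENES UNDER PIECEWISE ANALYTIC BLUR

Claude

*Autonomous unpublished manuscript*

A scene of bounded extent, in one or two dimensions, is blurred by a known, compactly supported, piecewise analytic point-spread function and recorded in full in white noise. Nothing is assumed about the zeros of the transfer function. We show that, for every class of such scenes and every loss, the problem is equivalent, up to a constant factor in the noise level, to one whose transfer function has no zeros. For scenes with polynomially decaying Fourier transforms we find the optimal pointwise rate. It is attained by a Fourier inversion that passes around the zeros in the complex domain, and its exponent approaches the parametric one as smoothness increases. For uniform apertures with transversal corners, and for simple regular analytic camera paths, the exponent is decided by whether the tangents take every direction. The proofs rest on an extension of Hörmander's inequality from differential operators to piecewise analytic measures. That extension fails in three dimensions.

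*Key words and phrases.* Blur, convergence rates, deconvolution, Hörmander's inequality, image restoration, spectral zeros.

## 1. Introduction and results.

**1.1. *Introduction and summary.*** A defocused lens spreads each point of a scene over a copy of the aperture. A moving camera spreads it over a copy of the camera's path. The Fourier transform $\chi$ of such a point-spread function commonly has zeros, and restoration involves division by $\chi$.

Hall (1990) asked whether the usual remedy, discarding frequencies where $\chi$ is small, is statistically optimal. He proved that it is for one family of blurs without zeros, and for one-dimensional uniform motion. In the second case the zeros impose a ceiling: at noise variance $\xi$, the minimax mean-squared error is at least of order $\xi^{2/3}$, however smooth the image.

Hall's scenes may have unbounded extent. For certain one-dimensional kernels with periodic zeros, the ceiling is now known to disappear when the scene is confined. Those arguments do not reach a general aperture or path, for which $\chi$ has no closed form and its zeros can form curves, cross and coalesce.

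We treat every piecewise analytic blur in one or two dimensions. Our main result is that, for bounded scenes, the information at frequency $\theta$ is measured by

$$w(\theta)\equiv\Big\{\sum_{|\alpha|\le m}|\partial^\alpha\chi(\theta)|^2\Big\}^{1/2},\tag{1.1}$$

where $m$ depends only on the blur. This function never vanishes, and it changes by at most a bounded factor over bounded distances. The optimal rate is given by Hall's balance of bias and variance, with $w$ in place of $|\chi|$. Filters that merely attenuate frequencies of the whole record remain governed by $|\chi|$, and can lose a power of $\xi$.

Sections 1.2–1.4 describe the models and estimators. Section 1.5 states the results, Section 1.6 discusses earlier work, and Section 2 contains the proofs.

**1.2. *Image models.*** A scene is a real function $t\in L^2(\mathbf R^d)$, with transform $\tau(\theta)\equiv\int t(x)e^{i\theta\cdot x}dx$. It is *bounded* if it is supported in $B_L$, the closed ball of known radius $L$ about the origin. Following Hall, we measure smoothness by

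$$M(\theta)\equiv A(1+|\theta|)^{-a},\qquad a>d,\quad A>0,$$

and put

$$\mathscr C\equiv\{t:|\tau|\le M\},\qquad \mathscr C_L\equiv\{t\in\mathscr C:\operatorname{supp}t\subseteq B_L\}.$$

**1.3. *Image degradation models.*** The point-spread function is a known, compactly supported probability measure $h$. Its transform $\chi$ is entire. We observe

$$X(dx)=(h*t)(x)\,dx+\xi^{1/2}W(dx),\qquad x\in\mathbf R^d,\tag{1.2}$$

where $W$ is Gaussian white noise. This is the continuum version of Hall's pixel model, in which $\xi$ is the pixel noise variance times the pixel volume.

A function is called analytic on a closed set if it is real analytic on a neighbourhood of that set. An *arc* is an analytic map $\gamma:[0,1]\to\mathbf R^d$. It may be constant, have cusps or cross itself. For $d\le2$, a *piece* is a real measure of one of the forms

$$\varphi\mapsto\int_0^1\varphi\{\gamma(s)\}g(s)\,ds,\qquad\qquad\varphi\mapsto\int_D\varphi(x)g(x)\,dx\quad(d=2).$$

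In the first, $\gamma$ is an arc and $g$ is analytic on $[0,1]$. In the second, $D$ is the interior of a Jordan curve made of finitely many arcs, and $g$ is analytic on $\bar D$.

A probability measure that is a finite sum of pieces is an *elementary blur*. A *piecewise analytic blur* is a convolution of finitely many elementary blurs. Examples include circular, annular, polygonal and coded apertures, analytic apodisation, motion along any piecewise analytic path, shutters that open and close finitely often, and defocus combined with motion.

**1.4. *Partial Fourier inversion.*** An *attenuating filter* is an estimator $k*X$, where $k\in L^2$ is real and its transform $G$ satisfies $0\le G\chi\le1$. Hall's estimator and the Wiener and Tikhonov filters are of this kind.

Our estimator differs at the division step. Fix a bounded window $\mathscr R\supseteq B_L+\operatorname{supp}h$, and put $\zeta(z)\equiv\int_{\mathscr R}e^{iz\cdot x}X(dx)$ for $z\in\mathbf C^d$. Given a suitable finite set $V\subset\mathbf R^d$, let $v=v(\theta)$ be its first element maximising $\min_s|\chi(\theta+e^{is}v)|$. For a bounded smoothing set $\Theta$, define

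$$\hat\tau(\theta)\equiv\frac1{2\pi}\int_0^{2\pi}\frac{\zeta(\theta+e^{is}v)}{\chi(\theta+e^{is}v)}\,ds,\qquad
\hat t(x)\equiv(2\pi)^{-d}\operatorname{Re}\int_\Theta e^{-i\theta\cdot x}\hat\tau(\theta)\,d\theta.\tag{1.3}$$

By the mean value property, $\hat\tau(\theta)$ is unbiased for $\tau(\theta)$, even where $\chi(\theta)=0$. The set $V$ depends only on $h$ and is supplied by (2.6).

**1.5. *Results.*** Let $X^\circ$ denote the observation (1.2) with $h*t$ replaced by the function whose transform is $w\tau$.

**THEOREM 1.** *Let $d\le2$ and let $h$ be a piecewise analytic blur. There is an $m$ for which the function (1.1) has the following properties.*

(i) *It is strictly positive, and for some $C$ and $N$,*

$$w(\theta+u)\le C(1+|u|)^Nw(\theta),\qquad\theta,u\in\mathbf R^d.\tag{1.4}$$

(ii) *For each $L$ there is $c_L>0$ such that all $t\in L^2(B_L)$ satisfy*

$$c_L\int w^2|\tau|^2\le\int|\chi|^2|\tau|^2\le\int w^2|\tau|^2.\tag{1.5}$$

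(iii) *Take any class of scenes in $L^2(B_L)$ and any nonnegative loss. Let $r(\xi)$ and $r^\circ(\xi)$ be the minimax risks based on $X$ and $X^\circ$, with randomisation allowed. Then*

$$r^\circ(\xi)\le r(\xi)\le r^\circ(\xi/c_L).$$

To describe rates, define for a function $q\ge0$

$$\rho(\xi,q)\equiv\inf_\Theta\Big\{\Big(\int_{\mathbf R^d\setminus\Theta}M\Big)^2+\xi\int_\Theta q^{-2}\Big\}.$$

The infimum is unchanged if $\Theta$ is required to be bounded. In statements about rates, $\asymp$ means that the ratio is bounded away from zero and infinity as $\xi\to0$.

**THEOREM 2.** *Let $d\le2$, let $h$ be a piecewise analytic blur, and let $a>d$.*

(i) *For bounded scenes,*

$$\inf_{\tilde t}\sup_{t\in\mathscr C_L}E\{\tilde t(0)-t(0)\}^2\asymp\rho(\xi,w)=O\big(\xi^{2(a-d)/(2a+2N-d)}\big),$$

*with $N$ as in (1.4). For suitable $\Theta$, the estimator (1.3) attains the rate $\rho(\xi,w)$ uniformly in $x$.*

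(ii) *The rate is instead $\rho(\xi,|\chi|)$ if $\mathscr C_L$ is replaced by $\mathscr C$, or if $\tilde t$ is restricted to attenuating filters. If $\chi$ vanishes at a point ($d=1$) or along a smooth curve ($d=2$), then $\rho(\xi,|\chi|)$ is at least of order $\xi^{2/3}$, for every $a$.*

(iii) *Suppose that $t\in\mathscr C_L$ is a probability density, that $A$ is sufficiently large, and that we observe $n$ independent draws from $h*t$. Then (i) holds with $\xi=1/n$ and with $\zeta$ the empirical characteristic function.*

We next evaluate the rate for two families in the plane.

- An *aperture blur* is the uniform distribution on an open set $D$ that is bounded by finitely many disjoint Jordan curves and lies on one side of each. Each curve is either closed, analytic and regular, or a chain of arcs with $\gamma'\ne0$ in which consecutive arcs have different tangent lines where they meet.
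- A *path blur* is the distribution of $\gamma(U)$, where $U$ is uniform on $[0,1]$ and $\gamma$ is an injective arc with $\gamma'\ne0$.

Call either blur *complete* if every line through the origin is parallel to a tangent of the boundary or path. One-sided tangents at the ends of arcs are included.

**THEOREM 3.** *For aperture and path blurs, and $a>2$,*

$$\rho(\xi,w)\asymp\xi^{(a-2)/(a+\nu-1)},$$

*where $\nu$ is given by the following table.*

| | complete | not complete |
|---|---|---|
| aperture | $3/2$ | $2$ |
| path | $1/2$ | $1$ |

The restriction on dimension in Theorem 1 cannot be removed, even for a single analytic patch of surface.

**THEOREM 4.** *Let $h$ be the distribution in $\mathbf R^3$ of $(\cos S,\ U(1+S)^{1/2},\ U^2)$, where $S$ and $U$ are independent and uniform on $[0,2\pi]$ and $[-1,1]$. There is no $L>0$ and no positive function $q$ satisfying (1.4) for which $\int|\chi\tau|^2/\int q^2|\tau|^2$ is bounded away from zero and infinity over nonzero $t\in L^2(B_L)$.*

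REMARKS. (a) The exponent in Theorem 2(i) tends to 1 as $a\to\infty$. Thus no piecewise analytic blur imposes a ceiling like Hall's on bounded scenes. For one-dimensional uniform motion, $w$ is of exact order $(1+|\theta|)^{-1}$. The rate is then $\xi^{2(a-1)/(2a+1)}$ for all $a>1$, which is the rate Hall's proof gives for $a<4$.

(b) For a circular aperture, $\chi$ vanishes on circles and the optimal rate is $\xi^{(a-2)/(a+1/2)}$. Every attenuating filter therefore loses a power of $\xi$ when $a>7$.

(c) Theorem 2(ii) concerns filters applied to the whole record. First restricting the record to $\mathscr R$ reduces their variance, but does not rescue them in general. For the triangular point-spread function, we show that the maximal risk is still at least of order $\xi^{1/2}$.

(d) By Theorem 3, no aperture blur, however elaborately coded, has a better exponent than the disc. Every polygon has a worse one. A path whose tangent turns through a half-turn has a better exponent than a straight path, and a smaller range of turning gains nothing in the exponent.

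**1.6. *Alternative models and related literature.*** Hall and Meister (2007) and Meister (2008) showed that periodic zeros can slow density deconvolution. Johnstone and Raimondo (2004) treated uniform motion on a circle, where the rate depends on Diophantine properties of the blur length. Hall, Ruymgaart, van Gaans and van Rooij (2001), Groeneboom and Jongbloed (2003) and Delaigle and Meister (2011) used support restrictions to overcome the zeros of uniform and related kernels.

The closest statistical work is that of Belomestny and Goldenshluger (2021), who invert along a line in the complex plane. They work in one dimension and assume that the transform is a zero-free function times finitely many factors of the form $1-\lambda e^{bz}$ with $|\lambda|=1$. They allow unbounded support under moment conditions, which we do not. On the other hand, we assume no structure for the zeros, and we cover the plane.

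When $\chi$ is a polynomial, (1.5) is the inequality of Hörmander (1955). Division on complex circles goes back to Malgrange (1956). Lemma 1 below is a form of the slow decrease property of Ehrenpreis (1960); see Hörmander (1983, Chapter 16), and Berenstein and Dostal (1973) and Abramczuk (1984) for related classes of kernels. Abramczuk also uses multiplication by analytic functions. Slow decrease alone permits a loss of derivatives, so it does not determine a rate. The new point in (1.5) is that nothing is lost.

The comparison of Gaussian experiments used for Theorem 1(iii) is classical [Hansen and Torgersen (1974)]. So is the two-point method used for Theorem 2 [Hall (1990), Donoho (1994)]. Completeness is analogous to the visibility condition of limited-angle tomography [Quinto (1993)].

We do not treat unknown blurs, pixel grids, or scenes that extend beyond the recorded window. Our constants depend on $h$ and $L$ and, like $m$, are obtained by compactness.

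## 2. Proofs.

Positive constants $C,c$ may change from line to line and never depend on $\theta$, $n$ or $\xi$. A *cutoff* is an even $C^\infty$ function $\kappa\ge0$ with small support, equal to 1 near 0 and nonincreasing on $[0,\infty)$.

Let $\|\varphi\|_N$ be the $C^N$ norm on a fixed cube whose interior contains all the pieces and arcs under discussion. Put

$$\|\mu\|_{-N}\equiv\sup_{\|\varphi\|_N\le1}|\langle\mu,\varphi\rangle|,\qquad[\mu]_m\equiv\max_{|\alpha|\le m}|\langle\mu,x^\alpha\rangle|.$$

Changing the cube or making a rigid motion alters these only by bounded factors. Our main task is Lemma 3, which says that finitely many moments control $e^{i\theta\cdot x}h$, uniformly in $\theta$.

Given $R_n\to\infty$, call a sequence of numbers *negligible* if it is $O(R_n^{-K})$ for every $K$. Call test functions $\varphi_n$, supported in a fixed compact set, *moderate* if $R_n^{-k}\varphi_n$ is bounded in $C^\infty$ for some $k$. By the Banach–Steinhaus theorem, a sequence of distributions that is negligible on each fixed test function is negligible on moderate sequences.

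**LEMMA 1.** *Let $h\ne0$ be a finite sum of pieces in $\mathbf R^2$, and let $R_n\equiv|\theta_n|\to\infty$. For some $\varphi\in C^\infty$, the sequence $\langle h,\varphi e^{i\theta_n\cdot x}\rangle$ is not negligible.*

PROOF. Suppose otherwise, and pass to a subsequence with $\theta_n/R_n\to\omega$. Among the points of $\operatorname{supp}h$ minimising $\omega\cdot x$, take the one minimising $\omega^\perp\cdot x$ as origin. Then

$$0\in\operatorname{supp}h\subseteq\mathscr H\equiv\{\omega\cdot x>0\}\cup\{\omega\cdot x=0,\ \omega^\perp\cdot x\ge0\}.$$

Call a distribution $u$ *null* if $\langle u,\varphi e^{i\theta_n\cdot x}\rangle$ is negligible for all $\varphi$ supported in some neighbourhood of 0. Thus $h$ is null. Differential operators with smooth coefficients preserve this property, since a derivative costs only a factor $R_n$. We use them to simplify $h$.

*Step 1: Removing the area pieces.* Let $E$ be the span of the germs at 0 of the densities of those area pieces with $0\in\bar D$. As $E$ is finite-dimensional, its elements are determined by their derivatives at 0 of order less than $2k$, for some $k\ge1$. Cramer's rule then gives analytic germs $b_\alpha$ such that

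$$\mathscr P\equiv\Delta^k-\sum_{|\alpha|<2k}b_\alpha(x)\partial^\alpha$$

annihilates $E$. Near 0, the distribution $u\equiv\mathscr Ph$ is real, null, and supported in $\mathscr H$ and on the arcs.

Moreover $0\in\operatorname{supp}u$. Otherwise $h$ would be analytic near 0, because $\mathscr P$ is elliptic. Since $h$ vanishes on a half-plane, it would then vanish near 0.

*Step 2: Reducing to one curve.* We use standard facts about plane branches [Wall (2004), Chapters 2 and 4]. All Puiseux series below are convergent and may contain finitely many negative powers.

Choose coordinates in which $x_1$ is nonconstant on every nonconstant arc. Near 0, the arcs lie in the union of the origin and finitely many disjoint half-branches $x_2=Y_j(x_1)$. Each lies over $x_1>0$ or $x_1<0$, and $Y_j$ is a Puiseux series in $|x_1|$. Away from the origin,

$$u=\sum_{j,l}b_{jl}(x_1)\,\delta^{(l)}\{x_2-Y_j(x_1)\},$$

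a finite sum with Puiseux coefficients. Indeed, the arc pieces have this form, as do the jump terms from differentiating area pieces, and analytic differential operators preserve the form.

If all $b_{jl}$ vanish, then $u$ is a nonzero combination of derivatives of $\delta_0$. Multiplication by a monomial gives a nonzero multiple of $\delta_0$, which is not null. So some half-branch has a nonzero coefficient.

Parametrise it as $\gamma(s)=(\pm s^p,\gamma_2(s))$, $s>0$, with $\gamma_2$ analytic and $p$ minimal. Let $\Gamma$ be the image of a small interval about 0. Minimality makes $\gamma$ injective near 0, even for complex $s$. Hence the analytic function

$$F(x)\equiv\prod_{s\in\mathbf C:\ \pm s^p=x_1}\{x_2-\gamma_2(s)\}$$

is real, has real zero set $\Gamma$, and satisfies $\partial_2F\ne0$ on $\Gamma\setminus\{0\}$. Each half-branch not contained in $\Gamma$ has a similar defining function, which vanishes on $\Gamma$ only at 0.

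Multiply $u$ by high powers of these other functions. Then multiply by $F^l$, where $l$ is the highest order occurring on $\Gamma$. Finally multiply by a high power of $x_1$, to make the resulting density bounded and to remove any term supported at 0. We obtain a null measure, the image under $\gamma$ of $g(s)\,ds$. Here $g$ is real, is a Puiseux series on each side of 0, and is nonzero on at least one side.

For some $k$, every power $s^{k+j}$ with $j\ge0$ is the composition of an analytic germ with $\gamma$, because the semigroup of a branch has finite complement. By the Malgrange preparation theorem [Hörmander (1983), Section 7.5], every smooth germ can be written as $\sum_{j<p}s^j\psi_j(s^p)$ with smooth $\psi_j$. Also, $\gamma$ is an embedding away from 0. Thus, for any test function $\psi$ with small support, $s^k\psi=\varphi\circ\gamma$ for a test function $\varphi$ supported near 0. Replace $g$ by $s^kg$ and put $\Phi_n\equiv\theta_n\cdot\gamma$. Then, for some interval $I$ about 0,

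$$\int\psi\,g\,e^{i\Phi_n}ds\quad\text{is negligible for all }\psi\in C_c^\infty(I).\tag{2.1}$$

*Step 3: Reducing to one power.* Let $\mathscr G$ consist of the real germs $g$ that are Puiseux series on each side of 0 and for which some $s^kg$ satisfies (2.1). If the negative half of $\Gamma$ does not lie in $\mathscr H$, require also that $g$ vanish for $s<0$. Then $\mathscr G$ is a nonzero vector space over the field of real meromorphic germs. Integration by parts shows that it is preserved by $s\,d/ds$.

Each element is uniquely a finite combination, with meromorphic coefficients, of the functions $s_\pm^\beta\equiv|s|^\beta1_{\{\pm s>0\}}$, $0\le\beta<1$. Take a nonzero element $g$ with the fewest terms, normalised so that one term is exactly $s_+^\beta$ or $s_-^\beta$. Then $sg'-\beta g$ has fewer terms, so it vanishes. After multiplying by $s^k$ and renaming $\beta$, we have (2.1) for a nonzero real function

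$$g=c_+s_+^\beta+c_-s_-^\beta.$$

For any function of this form with $\beta>-1$,

$$(\beta+1)\int\psi ge^{i\Phi_n}=-\int(\psi'+i\Phi_n'\psi)\,sg\,e^{i\Phi_n}.$$

So (2.1) passes from $sg$ to $g$, and we may assume $-1<\beta\le0$.

*Step 4: The contradiction.* The $\Phi_n$ lie in a finite-dimensional space of analytic functions vanishing at 0. A convergent subsequence would contradict (2.1). So along a subsequence their norms diverge and their normalisations converge to a nonconstant function. Integrating by parts away from its critical points shows that $e^{i\Phi_n}\to0$ weakly. There are three cases.

If $\beta=0$ and $c_+\ne c_-$, take the moderate sequence $\psi=\kappa'+i\Phi_n'\kappa$. The integral (2.1) equals $c_--c_+$, a contradiction.

If $\beta<0$, take real and imaginary parts in (2.1). For real moderate $\psi$, both $\int\psi g\sin\Phi_n$ and $\int\psi g\cos\Phi_n$ are negligible. Hence so is

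$$\beta\int\psi\,s^{-1}g\sin\Phi_n=-\int\psi'g\sin\Phi_n-\int\psi\,\Phi_n'\,g\cos\Phi_n.$$

One of $\pm g,\pm g/s$, say $G$, satisfies $sG\ge0$. Then $\kappa G$ is nonincreasing on each side of 0. Taking $\psi=\kappa\Phi_n'$, we find that

$$\int\kappa G\,\Phi_n'\sin\Phi_n=\int(1-\cos\Phi_n)\,|(\kappa G)'|\tag{2.2}$$

is negligible. There is no boundary term at 0, since $1-\cos\Phi_n=O(s^2)$ for each $n$. But weak convergence gives the right side a positive lower limit.

If $\beta=0$ and $c_+=c_-$, both halves of $\Gamma$ lie in $\mathscr H$. So $\omega\cdot\gamma\ge0$. This function is not identically zero, since $\mathscr H$ contains only half of the line $\omega\cdot x=0$. It therefore has a strict local minimum at 0, and $\Phi_n$ has a critical point $s_n\to0$. The sequence $\psi=\kappa\Phi_n'/(s-s_n)$ is moderate. Multiply (2.1) by $e^{-i\Phi_n(s_n)}$ and take the imaginary part. This gives (2.2) with $G=1/(s-s_n)$ and with $\Phi_n-\Phi_n(s_n)$ in place of $\Phi_n$, and the same contradiction follows. □

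We shall use division by polynomials. Let $P$ be monic of degree $k$, with all its roots in a fixed real interval. Newton's interpolation formula gives, on that interval, $\varphi=P\varphi_1+\pi$ with $\deg\pi<k$. The norm $\|\varphi_1\|_K$ and the coefficients of $\pi$ are at most $C\|\varphi\|_{K+k}$, uniformly in the roots.

**LEMMA 2.** *Let $E$ be the complex span of finitely many pieces in $\mathbf R$. There are $N,m,C$ such that $\|e^{i\lambda x}b\|_{-N}\le C[e^{i\lambda x}b]_m$ for all $b\in E$ and $\lambda\in\mathbf R$.*

PROOF. Otherwise there are $\mu_n=e^{i\lambda_nx}b_n$, with $b_n$ on the unit sphere of $E$, such that $\|\mu_n\|_{-n}>n[\mu_n]_n$. Consequently

$$[\mu_n]_m=o(\|\mu_n\|_{-N})\qquad\text{for all fixed }m,N.\tag{2.3}$$

We may assume $b_n\to b\ne0$. A finite limit point $\lambda$ of $\lambda_n$ would give a nonzero compactly supported measure $e^{i\lambda x}b$ with all moments zero. So, taking a subsequence and conjugating if necessary, $R_n\equiv\lambda_n\to\infty$.

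Elements of $E$ have analytic densities outside a fixed finite set $Z$. Near $z\in Z$, each is an atom plus a density $\sum_{j\ge1,\pm}c_j^\pm(x-z)_\pm^{j/p-1}$, with a common $p$. Regard the atom as the term $j=0$.

Given $K$, put $P\equiv\prod_{z\in Z}(x-z)^{K+1}$. The densities of $Pb_n$ are bounded in $C^K$, so $\|P\mu_n\|_{-K}=O(R_n^{-K})$. Division by $P$ gives

$$\|\mu_n\|_{-N}\le C[\mu_n]_m+O(R_n^{-K})$$

for some $N,m$ depending on $K$. By (2.3), the first term on the right can be absorbed. Thus $\langle\mu_n,\varphi\rangle$ is negligible for every $\varphi$.

Translate the leftmost point of $\operatorname{supp}b$, which belongs to $Z$, to 0. Let $l$ index the first nonzero term of $b$ there, and put

$$\mathscr D\equiv\prod_{0\le j<l}\Big(x\frac d{dx}+1-\frac jp\Big).$$

This operator removes all terms with $j<l$ and multiplies term $l$ by a nonzero constant. Recall that, as $\lambda\to\infty$,

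$$\lambda^{\beta+1}\int x_\pm^\beta\,\kappa\, e^{i\lambda x}dx\to\Gamma(\beta+1)e^{\pm i\pi(\beta+1)/2},\qquad\beta>-1.$$

It follows that the functionals $f\mapsto\lambda^{l/p}\langle\mathscr Df,\kappa e^{i\lambda x}\rangle$ converge on $E$, and hence uniformly on its unit sphere. The limit at $b$ is nonzero, since $b$ vanishes to the left of 0. So $\langle\mathscr Db_n,\kappa e^{i\lambda_nx}\rangle$ is not negligible. Moving $\mathscr D$ onto the test function shows that it is, a contradiction. □

**LEMMA 3.** *Let $h$ be an elementary blur with $d\le2$. There are $N,m,C$ such that $\|e^{i\theta\cdot x}h\|_{-N}\le C[e^{i\theta\cdot x}h]_m$ for all $\theta\in\mathbf R^d$.*

PROOF. Lemma 2 covers $d=1$. If the claim fails for $d=2$, then (2.3) holds for some $\mu_n=e^{i\theta_n\cdot x}h$, and $|\theta_n|\to\infty$ as before. After taking a subsequence and rotating, $\theta_n=(\lambda_n,R_n)$ with $R_n\to\infty$ and $\lambda_n/R_n\to0$.

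Fix $K\ge1$. In each area piece, integrate by parts $K$ times in $x_2$. This gives a finite sum

$$\langle\mu_n,\varphi\rangle=\sum_jc_{nj}\int_0^1(\partial_2^{l_j}\varphi)\{\gamma_j(s)\}\,g_j(s)\,e^{i\theta_n\cdot\gamma_j(s)}ds+O(R_n^{-K}\|\varphi\|_K),\tag{2.4}$$

with $l_j<K$, bounded $c_{nj}$, and arcs $\gamma_j$ and analytic $g_j$ not depending on $n$. Call an arc *horizontal* if $x_2$ is constant on it.

On a nonhorizontal arc, $f_n\equiv\theta_n\cdot\gamma_j'/R_n$ converges to a nonzero holomorphic function on a complex neighbourhood of $[0,1]$. By Hurwitz's theorem, for large $n$ it is a monic polynomial of fixed degree times a function bounded away from zero on $[0,1]$. Let $Z_{nj}$ consist of $0$, $1$ and the points of $[0,1]$ nearest to the roots of that polynomial. With $e(s)\equiv\operatorname{dist}(s,Z_{nj})$, we have $|f_n(s)|\ge c\,e(s)^k$, where $k$ may be taken the same for all arcs.

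Put $J\equiv K(2k+1)+1$. Suppose $\psi$ has a zero of order at least $J$ at each point of $Z_{nj}$. Applying the operator $\psi\mapsto(\psi/f_n)'$ a total of $l\le K$ times gives a function bounded by $C\|\psi\|_J\,e(s)^{J-l(2k+1)}$. So $K$ integrations by parts produce no boundary terms, and

$$\Big|\int_0^1\psi\,e^{i\theta_n\cdot\gamma_j}ds\Big|\le CR_n^{-K}\|\psi\|_J.$$

Let $z$ run over the points $\gamma_j(s)$, $s\in Z_{nj}$, of the nonhorizontal arcs. Let $y$ run over the distinct heights of the horizontal arcs. Define

$$P_n(x_1)\equiv\prod_z(x_1-z_1)^J,\qquad Q_n(x_2)\equiv\prod_z(x_2-z_2)^{J+K}\prod_y(x_2-y)^K.$$

Their degrees are bounded, and their roots are real and bounded. Inserting either factor in (2.4) makes every nonhorizontal term $O(R_n^{-K}\|\varphi\|_{J+K})$. The factor $Q_n$ also annihilates the horizontal terms. Therefore

$$\|Q_n\mu_n\|_{-J-K}+\|P_n\mu_n-\eta_n\|_{-J-K}=O(R_n^{-K}),$$

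where the horizontal part has the form

$$\langle\eta_n,\varphi\rangle=\sum_y\sum_{l<K}\int\partial_2^l\varphi(x_1,y)\,e^{i\lambda_nx_1}\,b_{nyl}(dx_1).$$

Since $\deg P_n$ is bounded, all the $b_{nyl}$ lie in one space $E$ as in Lemma 2. Testing $\eta_n$ on a power of $x_1$ times a Hermite interpolation polynomial in $x_2$ isolates any given moment of $e^{i\lambda_nx_1}b_{nyl}$. Lemma 2 thus gives indices $N_1,m_1,m_2$, not depending on $n$, with

$$\|\eta_n\|_{-N_1}\le C[\eta_n]_{m_1}\le C[\mu_n]_{m_2}+O(R_n^{-K}).$$

Now divide a test function by $P_n$ in $x_1$, and divide the coefficients of the remainder by $Q_n$ in $x_2$. This writes $\varphi=P_n\varphi_1+Q_n\varphi_2+\pi$, where $\pi$ is a polynomial of bounded degree, with a bounded loss of derivatives. Hence, for some $N,m$ depending on $K$,

$$\|\mu_n\|_{-N}\le C[\mu_n]_m+O(R_n^{-K}).$$

By (2.3), $\|\mu_n\|_{-N}=O(R_n^{-K})$. Since $K$ was arbitrary, $\langle\mu_n,\varphi\rangle$ is negligible for every $\varphi$. This contradicts Lemma 1. □

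**PROOF OF THEOREM 1.** (i) For an elementary blur, apply Lemma 3 to $\varphi=e^{iz\cdot x}$. The moments of $e^{i\theta\cdot x}h$ have moduli $|\partial^\alpha\chi(\theta)|$, so

$$|\chi(\theta+z)|\le C(1+|z|)^Ne^{C|\operatorname{Im}z|}\,w(\theta),\qquad z\in\mathbf C^d.\tag{2.5}$$

Taking $z=-\theta$ shows that $w>0$, and Cauchy's estimates give (1.4). By Montel's theorem, the functions $\chi(\theta+\cdot)/w(\theta)$ have compact closure $\mathscr F$ in the space of entire functions. Every member of $\mathscr F$ has a nonzero derivative at 0 of order at most $m$.

It remains to check that (2.5) is preserved by convolution. Suppose it holds for $\chi_1$ and $\chi_2$, and define $w$ from $\chi_1\chi_2$ with $m=m_1+m_2$. A product of members of $\mathscr F_1$ and $\mathscr F_2$ has a nonzero derivative at 0 of order at most $m$. By compactness, $w\ge cw_1w_2$. Multiplying the two bounds gives (2.5) for $\chi_1\chi_2$.

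(ii) Each $F\in\mathscr F$ is a nonzero entire function. So there is $v\in\mathbf R^d$ for which $z\mapsto F(zv)$ is not identically zero and, after rescaling $v$, has no zeros on $|z|=1$. By compactness of $\mathscr F$, there is a finite set $V$ with

$$\max_{v\in V}\min_s|\chi(\theta+e^{is}v)|\ge c\,w(\theta)\qquad\text{for all }\theta.\tag{2.6}$$

For $f\in L^2(\mathscr R)$ with transform $\hat f$, let $Tf$ be given by the first formula in (1.3) with $\hat f$ in place of $\zeta$. By (2.6) and Plancherel's theorem,

$$\int w^2|Tf|^2\le C\sum_{v\in V}\int_0^{2\pi}\!\!\int|\hat f(\theta+e^{is}v)|^2\,d\theta\,ds\le C\int|f|^2.\tag{2.7}$$

The last step uses the boundedness of $\mathscr R$. If $f=h*t$, then $Tf=\tau$. This proves the left inequality in (1.5). The right one holds because $|\chi|\le w$.

(iii) Suppose that linear maps $H_1,H_2$ into $L^2$ satisfy $\|H_2t\|\le\|H_1t\|$ on $L^2(B_L)$. Then $H_2=SH_1$ for a contraction $S$. Given $Y=H_1t+\xi^{1/2}W$ and an independent white noise $W'$, the process $SY+\xi^{1/2}(I-SS^*)^{1/2}W'$ has the distribution of $H_2t+\xi^{1/2}W$. So the second experiment can be simulated from the first. Apply this to each inequality in (1.5), noting that $w$ is even and bounded. □

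**PROOF OF THEOREM 2.** We begin with a construction used in all the lower bounds. Let $q$ be $w$ or $|\chi|$, and put $\delta\equiv\min(M,\lambda q^{-2})$. For small $\xi$, continuity lets us choose $\lambda$ with $\int\delta^2q^2=\xi$. Let $\Theta\equiv\{Mq^2\ge\lambda\}$. Since $\delta q^2\le\lambda$,

$$\xi\le\lambda\int\delta,\qquad\int\delta=\int_{\mathbf R^d\setminus\Theta}M+\lambda\int_\Theta q^{-2}.$$

Each of the two terms defining $\rho$ is therefore at most $(\int\delta)^2$, so

$$\rho(\xi,q)\le2\Big(\int\delta\Big)^2.\tag{2.8}$$

If $\int(h*t)^2\le C\xi$, the scenes $0$ and $t$ cannot be distinguished with error probability tending to zero. As in Hall (1990), every estimator then has risk at least $c\,t(0)^2$ at one of them.

Fix an even Schwartz function $\psi\ge0$ with integral 1 whose inverse transform is supported in $B_L$. Then $cM\le M*\psi\le CM$.

(i) The bias of (1.3) is at most $\int_{\mathbf R^d\setminus\Theta}M$. Write $\hat t(x)=\int_{\mathscr R}k_x\,dX$. For real $f\in L^2(\mathscr R)$, (2.7) gives

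$$\Big|\int k_xf\Big|^2\le\Big(\int_\Theta|Tf|\Big)^2\le C\int_\Theta w^{-2}\int f^2.$$

So the variance $\xi\int k_x^2$ is at most $C\xi\int_\Theta w^{-2}$. This proves the upper bound $C\rho(\xi,w)$. By (1.4), $w\ge c(1+|\theta|)^{-N}$. Taking $\Theta$ to be the ball of radius $\xi^{-1/(2a+2N-d)}$ gives the stated power.

For the lower bound, take $q=w$ and $\tau=c\,\delta*\psi$ with $c$ small. Then $t\in\mathscr C_L$ and $t(0)=c(2\pi)^{-d}\int\delta$. By (1.4) and Young's inequality,

$$\int|\chi\tau|^2\le\int w^2\tau^2\le C\int w^2\delta^2=C\xi.$$

Now use (2.8).

(ii) The real part of the filter with transform $1_\Theta/\chi$ is attenuating. With a suitable $\Theta$, its risk on $\mathscr C$ is at most $C\rho(\xi,|\chi|)$. The lower bound for arbitrary estimators on $\mathscr C$ follows from (2.8), with $q=|\chi|$ and $\tau=\delta$.

For an attenuating filter on $\mathscr C_L$, take $\tau=cM*\psi$ and $\Theta=\{G\chi>\frac12\}$. The absolute bias at 0 and the variance are

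$$(2\pi)^{-d}\int(1-G\chi)\tau\ge c\int_{\mathbf R^d\setminus\Theta}M,\qquad(2\pi)^{-d}\xi\int|G|^2\ge c\,\xi\int_\Theta|\chi|^{-2}.$$

So the risk is at least $c\rho(\xi,|\chi|)$.

Under the hypothesis on zeros, for small $\varepsilon$ there is a subset of a fixed ball, of measure at least $c\varepsilon$, on which $|\chi|\le C\varepsilon$. Any $\Theta$ either contains half of this set or omits half of it. Hence $\rho(\xi,|\chi|)\ge c\min(\varepsilon^2,\xi/\varepsilon)$. Take $\varepsilon=\xi^{1/3}$.

For Remark (c), the centred triangular density has $\chi\ge0$ with double zeros, so $G\ge0$. Choose $\psi$ to be positive at one of these zeros. Windowing leaves the bias unchanged. Since $B_L\subseteq\mathscr R$, the Cauchy–Schwarz inequality bounds the variance below by $c\xi(\int G\psi)^2$. The same dichotomy gives risk at least $c\min(\varepsilon^2,\xi/\varepsilon^2)$. Take $\varepsilon=\xi^{1/4}$.

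(iii) The bias is as in (i). The variance is at most $n^{-1}\sup(h*t)\int k_x^2$, and $\sup(h*t)\le\int M$. This gives the upper bound.

For large $A$ there is a smooth density $t_0$, supported in $B_L$ and positive in its interior, with $|\tau_0|\le M/2$. Let $t_1$ be the alternative constructed in (i), with $L/2$ in place of $L$. Take a smooth $b$ supported in $B_{L/2}$ with $\int b=1$ and $b(0)=0$, and put $t_2\equiv t_1-b\int t_1$. We have $|\int t_1|=|\int h*t_1|\le Cn^{-1/2}$.

If the constant in $t_1$ is small and $n$ is large, then $t_0+t_2$ is a density in $\mathscr C_L$. The function $h*t_0$ is bounded away from zero on the compact set $B_{L/2}+\operatorname{supp}h$. So the chi-squared distance between the two distributions of one observation is at most $C\int(h*t_2)^2\le C/n$. The two-point bound applies, and $t_2(0)=t_1(0)$. □

**PROOF OF THEOREM 3.** It suffices to prove that

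$$\int_{|\theta|\le R}w^{-2}\le CR^{2\nu+2}\quad(R\ge1),\qquad w(\theta)\le C|\theta|^{-\nu}\ \text{ on some open cone}.\tag{2.9}$$

Indeed, put $R\equiv\xi^{-1/(2a+2\nu-2)}$. The ball of radius $R$ gives the upper bound for $\rho$. Any $\Theta$ contains or omits half of the part of the cone with $R\le|\theta|\le2R$. So $\rho\ge c\min(R^{4-2a},\xi R^{2\nu+2})$, which is the lower bound.

Put $\sigma=1$ for an aperture and $\sigma=0$ for a path. Write $\theta=R\omega$ with $|\omega|=1$ and $R$ large.

*Upper bound for $w$.* Each $\partial^\alpha\chi(\theta)$ is $R^{-\sigma}$ times a sum of oscillatory integrals along the arcs, plus $O(R^{-\sigma-1})$. For apertures this follows from the divergence theorem. If the blur is not complete, there is an interval of directions $\omega$ bounded away from all normals, and there these integrals are $O(R^{-1})$. In any case, only finitely many directions are normal at a point of zero curvature. Away from them, van der Corput's lemma gives $O(R^{-1/2})$. This proves the second part of (2.9).

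*Isolating an arc.* There is $\varepsilon>0$ such that, for each arc or closed analytic curve $\gamma$ and each smooth $\psi$ supported within distance $\varepsilon$ of a point of its parameter domain,

$$\Big|\int\psi(s)\,e^{i\theta\cdot\gamma(s)}ds\Big|\le CR^\sigma w(\theta)\|\psi\|_{N+1}.\tag{2.10}$$

The integral is over the parameter domain, and $\psi$ need not vanish at its ends.

For a path, $\gamma$ is an embedding, so we extend $\psi$ to the plane and use Lemma 3. For an aperture, choose locally a smooth vector field $Y$ transversal to $\gamma$. At a corner, choose it also tangent to the other arc. Locally, $Y\cdot\nabla1_D$ is then a measure on $\gamma$ alone, with a smooth nonvanishing density. Thus the integral in (2.10) equals $\int_D\operatorname{div}(Y\varphi e^{i\theta\cdot x})$ for some $\varphi$ with $\|\varphi\|_{N+1}\le C\|\psi\|_{N+1}$, and Lemma 3 applies. Compactness gives a uniform $\varepsilon$.

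*Lower bound when the blur is not complete.* A regular closed curve has tangents in every direction, so there is an endpoint or a corner, say $\gamma(0)$. Take $\psi=\kappa'+i(\theta\cdot\gamma')\kappa$. The integral in (2.10) has modulus 1, and $\|\psi\|_{N+1}\le CR$. Hence $w\ge cR^{-\sigma-1}$, which gives the first part of (2.9).

*Lower bound when the blur is complete.* Let $\omega$ be normal to $\gamma$ at $s_0$, and suppose that the absolute curvature $k(s_0)$ is positive. Put $f(s)\equiv\omega\cdot\{\gamma(s_0+s)-\gamma(s_0)\}$, so that $f(0)=f'(0)=0$. The amplitudes $\kappa(s)f'(s)/s$ are bounded in $C^{N+1}$. Use them in (2.10), take the imaginary part and integrate by parts. The boundary terms are nonnegative, so

$$CR^\sigma w(R\omega)\ge R^{-1}\int\frac{\kappa(s)}s\,d\{1-\cos Rf(s)\}\ge R^{-1}\int_0^{\ell}\frac{1-\cos Rf(s)}{s^2}\,ds\tag{2.11}$$

for all small $\ell$. Here we have oriented the arc so that its longer side is $s>0$.

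The arc is not straight. By analyticity and compactness there is $p$ such that $\sum_{1\le j\le p}|f^{(j)}(0)|\ge c$, uniformly in $\omega$ and $s_0$. Put

$$S(\ell)\equiv\sum_{j=2}^p|f^{(j)}(0)|\ell^j\ge c\ell^p.$$

Taylor's theorem and equivalence of norms on polynomials give, for all $\ell$ below a fixed threshold,

$$\sup_{[0,\ell]}|f|\le2S(\ell),\qquad\int_0^\ell f^2\ge c\,\ell S(\ell)^2.$$

Choose $\ell$ with $RS(\ell)=1$. The last integral in (2.11) is then at least $c/\ell$. Also $R|f''(0)|\ell^2\le1$, so $1/\ell\ge c\{Rk(s_0)\}^{1/2}$. Therefore

$$w(R\omega)^{-2}\,k(s_0)\le CR^{2\sigma+1}.$$

This holds trivially where the curvature vanishes.

By completeness, the unit normals of both signs cover the circle. The Jacobian of the normal map with respect to arc length is $k$. Integrating the last inequality along the arcs gives

$$\int_{|\omega|=1}w(R\omega)^{-2}\,d\omega\le CR^{2\sigma+1}=CR^{2\nu}.$$

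The first part of (2.9) follows. □

**PROOF OF THEOREM 4.** Suppose that $q$ and $L$ exist. Symmetrising $q^2$, we may take $q$ even. The two-sided bound then extends to complex $t$, by separating real and imaginary parts.

Let $F$ be the transform of a nonzero smooth function supported in $B_L$. Apply the bound to translates of $F$ and use (1.4) for $q$. This shows that

$$I(\theta)\equiv\int|\chi(\theta+u)|^2|F(u)|^2\,du$$

lies between constant multiples of $q(\theta)^2$. Hence $I(\theta+u)\le C(1+|u|)^{2N}I(\theta)$.

Fix an integer $k\ge1$, and put $\theta_R\equiv(0,-2(kR)^{1/2},R)$. In $\chi(\theta_R+u)$ the phase is quadratic in $U$. As $R\to\infty$, its critical point tends to 0 and its critical value tends to $u_1\cos S-k(1+S)$. The Fresnel integral and Bessel's integral give

$$R\,|\chi(\theta_R+u)|^2\to\frac\pi4J_k(u_1)^2.$$

By van der Corput's lemma, $|\chi(\theta)|\le C(1+|\theta_3|)^{-1/2}$. So the left side is at most $C(1+|u_3|)$, and dominated convergence yields

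$$I_k(y)\equiv\int J_k(y+u_1)^2|F(u)|^2\,du\le C(1+|y|)^{2N}I_k(0),$$

with $C$ independent of $k$.

Since $|J_k(y)|\le\min\{1,(|y|/2)^k/k!\}$ and $F$ decreases rapidly, $I_k(0)$ decreases faster than every power of $k$. Multiply the last display by $(1+|y|)^{-2N-2}$ and integrate. It follows that

$$\Lambda_k\equiv\int J_k(y)^2(1+|y|)^{-2N-2}\,dy$$

also decreases faster than every power of $k$. However,

$$\int_0^\infty e^{-y/k}J_k(y)\,dy=\frac{\{(1+k^{-2})^{1/2}-k^{-1}\}^k}{(1+k^{-2})^{1/2}}\to e^{-1}.$$

The Cauchy–Schwarz inequality then gives $\Lambda_k\ge ck^{-2N-3}$, a contradiction. □
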